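# On the Termination of Primal-Dual Interior-Point Methods with Separate Step-Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementations of the primal-dual interior-point method for linear programming commonly give the primal and dual variables separate step-lengths, each a fixed fraction $\tau$ of the distance to the boundary. We study this method in exact arithmetic, without safeguards, and with a constant rational centering parameter $\sigma\in(0,1)$. For every rational $\tau$ sufficiently close to one, there is a linear program on which the iterates cycle from a strictly feasible point while the duality gap stays constant. Moreover, termination is undecidable. Given a rational factor $\vartheta\in(0,1)$ and any rational $\tau$ sufficiently close to one, there is a single linear program for which no algorithm can decide whether the method, from a given rational strictly feasible point, ever reduces the gap by the factor $\vartheta$. The threshold for $\tau$ is not explicit, the programs depend on the parameters, and the starting points are specially chosen.

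**Keywords:** Linear programming, primal-dual interior-point algorithms, separate step-lengths, cycling, undecidability.

## 1 Introduction

We work with the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{1.1}$$

where $x\in\mathbf R^n$ and $A$ has full row rank. Let $L$ be the null space of $A$. A pair $(x,y)>0$ is strictly feasible if $Ax=b$ and $y-c\in L^\perp$. Its duality gap is $x^Ty$. Our subject is the following method.

**Algorithm 1 (Primal-Dual Algorithm with Separate Step-Lengths)**

*Fix $\sigma,\tau\in(0,1)$ and a strictly feasible pair. From the current pair $(x,y)$:*

1. *Set $\nu=\sigma x^Ty/n$.*
2. *Find the unique $\Delta x\in L$ and $\Delta y\in L^\perp$ with $y_i\Delta x_i+x_i\Delta y_i=\nu-x_iy_i$ for all $i$.*
3. *Set $\alpha=\min(1,\tau\hat\alpha)$ and $\beta=\min(1,\tau\hat\beta)$, where*
$$\hat\alpha=\sup\{s:x+s\Delta x\ge0\},\qquad\hat\beta=\sup\{s:y+s\Delta y\ge0\}.$$
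4. *Move to $(x+\alpha\Delta x,\ y+\beta\Delta y)$.*

The direction is that of Kojima, Mizuno and Yoshise [10]. Separate steps with $\tau$ near one go back to the implementations of McShane, Monma and Shanno [13] and Lustig, Marsten and Shanno [11].

Tapia, Zhang and Ye [16] proved convergence of the iteration sequence for a generic method with a common step-length, assuming among other things that the gap tends to zero. They pointed out that convergence of the gap was itself an open question for the implementations just cited. The theory of the iteration sequence was extended by Bonnans and Gonzaga [2]. Convergence with separate step-lengths has been proved when the steps are safeguarded; see Kojima, Megiddo and Mizuno [9] and Gill, Murray, Ponceleón and Saunders [7]. Without safeguards, a difficulty is that the two objective values need not improve individually, an issue studied by Mizuno, Todd and Tunçel [15].

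The closest negative results known to us concern other directions. Mascarenhas [12] showed that affine scaling can fail, Cartis [5] gave examples of failure for a Mehrotra-type corrector, and Bruin, Fokkink, Gu and Roos [4] studied chaos in primal-dual affine scaling. Fearnley and Savani [6] proved that predicting the simplex method with Dantzig's rule is PSPACE-complete. Andrade, Frongillo and Piliouras [1] proved that the continuous-time replicator dynamics of game theory is Turing complete.

We answer the question about the gap negatively for Algorithm 1, for every rational $\sigma$ and all rational $\tau$ close enough to one. We then show that the failures admit no effective description: on one fixed linear program, whether the method meets a fixed gap tolerance is as hard to decide as the halting problem. This contrasts with linear programming itself, which is solvable in polynomial time.

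Our approach is to choose the iterates first, one coordinate at a time, and to read off $L$ at the end. Long primal steps with short dual steps alternate with the reverse. In this regime the orthogonality of $L$ and $L^\perp$ can always be restored by adding coordinates.

Section 2 sets up notation and prepares a polynomial model of computation. Section 3 proves that orthogonality can be restored. Section 4 shows how Newton steps carry out arithmetic. The main results, Theorems 5.1 and 5.2, are in Section 5, and Section 6 discusses their scope.

## 2 Preliminaries

### 2.1 Tracks

Fix rational $\sigma,\vartheta\in(0,1)$, and put $\mu=1/\sigma$, $\mu_*=\vartheta\mu/2$ and $\rho=1-\tau$. For a parameter $0\le\epsilon<1/2$, let

$$(\alpha_t,\beta_t)=(\epsilon,1)\ \text{ for even }t,\qquad(\alpha_t,\beta_t)=(1,\epsilon)\ \text{ for odd }t.$$

Subscripts now denote time. A *track* is a positive 12-periodic sequence of scalar pairs $(x_t,y_t)$, with increments satisfying

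$$y_t\Delta x_t+x_t\Delta y_t=1-x_ty_t,\qquad x_{t+1}=x_t+\alpha_t\Delta x_t,\qquad y_{t+1}=y_t+\beta_t\Delta y_t.\tag{2.1}$$

Each track also has an *exit*, which describes what happens if the primal step at time 3 is halved. Put

$$x_\flat=\frac{x_3+x_4}2,\qquad y_\flat=y_4,\qquad\nu_\flat=1-\frac{\epsilon(1-\sigma)}{2(1-\epsilon)}.$$

An exit is a pair $(\Delta x_*,\Delta y_*)$ such that

$$y_\flat\Delta x_*+x_\flat\Delta y_*=\nu_\flat-x_\flat y_\flat,\qquad x_*:=x_\flat+\Delta x_*>0,\qquad y_*:=y_\flat+\epsilon\Delta y_*>0.\tag{2.2}$$

Unless stated otherwise we use the *plain exit* $\Delta y_*=0$, for which $x_*=\nu_\flat/y_4$. The *ratios* of a track are $x_{t+1}/x_t$, $y_{t+1}/y_t$, $x_*/x_\flat$ and $y_*/y_\flat$.

A *family* is a finite list of rational tracks with positive rational weights. We write $\langle\cdot\rangle$ for the weighted mean. Clearing denominators and repeating each track according to its weight turns a family into vectors in some $\mathbf R^n$. A family is *balanced* if

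$$\langle\Delta x_t\Delta y_s\rangle=0\quad(t,s\in\mathbf Z_{12}\cup\{*\}),\qquad\langle x_ty_t\rangle=\mu\quad(t\in\mathbf Z_{12}),\qquad\langle x_*y_*\rangle=\mu_*.\tag{2.3}$$

**Lemma 2.1** *The condition $\langle x_0y_0\rangle=\mu$ follows from the other conditions in (2.3). A balanced family satisfies $\sigma\langle x_\flat y_\flat\rangle=\nu_\flat$.*

**Proof:** Let $m_t=\langle x_ty_t\rangle$, $F_t=\langle y_0\Delta x_t\rangle$ and $G_t=\langle x_0\Delta y_t\rangle$. By orthogonality, the index 0 in $F_t$ and $G_t$ may be replaced by any other time. Hence (2.1) gives

$$F_t+G_t=1-m_t,\qquad\alpha_tF_t+\beta_tG_t=m_{t+1}-m_t.$$

Thus $(1-\epsilon)F_t$ equals $1-m_{t+1}$ for even $t$, and $m_{t+1}-m_t-\epsilon(1-m_t)$ for odd $t$. Periodicity gives $\sum_t\alpha_tF_t=0$, which reduces to $\sum_{t\text{ even}}m_t=\sum_{t\text{ odd}}m_t$. So $m_0=\mu$. Finally, $G_3=(1-\mu)/(1-\epsilon)$ and $\langle x_\flat y_\flat\rangle=\mu+\epsilon G_3/2$. □

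### 2.2 A polynomial model of computation

A counter machine is a finite program that increments counters, tests them for zero, and decrements positive ones. There is such a machine $\mathcal M$ whose halting on input $N$, placed in its first counter, is undecidable (Minsky [14]). We take its halting state to be absorbing and different from its initial state.

The next construction uses the two-register copying scheme of Branicky [3]. For simulation by smooth maps on bounded sets, see also Kilian and Siegelmann [8].

**Proposition 2.1** *There are a polynomial map $g(\theta,\xi)=(\theta g_1(\xi),g_2(\xi))$ with rational coefficients and scalar $\theta$, a compact box $B'$, and a computable sequence of rational points $\xi^0(N)$ with the following properties. The orbit $\xi^{k+1}=g_2(\xi^k)$ stays in $B'$, the products $\pi_k=\prod_{l<k}g_1(\xi^l)$ are positive, and:*

*(i) If $\mathcal M$ does not halt on $N$, then $\pi_k\le1$ for all $k$.*

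*(ii) If it halts, there is $K$ such that $\pi_k\le1$ for $k\le K$ and $2\le\pi_{k+1}/\pi_k\le4$ for $k\ge K$.*

**Proof:** Number the iterates from $k_0=C(N+1)$, where $C$ is a large fixed integer.

*Comparators.* A comparator with input $|s|\le1/2$ is a variable updated by $z\leftarrow z+sz(1-z)$, starting from $2^{-k_0}$. It stays in $(0,1)$. The quantity $\log(z/(1-z))$ changes with the sign of $s$, by an amount between $2|s|/3$ and 1, so at time $k$ its modulus is at most $k$. Consequently, if $s\ge1/30$ from time $k$ to a time $k'\ge100k$, then $1-z\le e^{-k'/90}$ at time $k'$. The symmetric statement holds for $s\le-1/30$. We write $\approx$ for this accuracy.

*Clock.* Let $h\leftarrow h-h^2$ and $\zeta\leftarrow(1+ih/100)\zeta$, starting from $h=1/k_0$ and $\zeta=1$, with $\zeta$ stored as two real variables. Then $1/(2k)\le h\le1/k$ and $1\le|\zeta|\le1.001$.

Let $k_j$ be the first time at which the accumulated argument of $\zeta$ reaches $j\pi/6$. Then $100\le k_{j+1}/k_j\le\Lambda$ for an absolute constant $\Lambda$. Call $[k_j,k_{j+1})$ sector $j$, counted modulo 12.

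Let $w$ and $w'$ be comparators with inputs $(\operatorname{Im}\zeta-2/3)/4$ and $(-\operatorname{Im}\zeta-2/3)/4$. Then $w\approx1$ in sector 3 and $w\approx0$ in sectors 6–11. Likewise $w'\approx1$ in sector 9 and $w'\approx0$ in sectors 0–5. In the first turn of the clock, the last claim uses the initial value of $w'$.

*Registers.* Encode a counter value $l$ by $2^{-l}$. Give each program state a coordinate, equal to 1 when that state is current and to $1/2$ otherwise. One machine step multiplies coordinate $l$ by a number $f_l(z)\in\{1/2,1,2\}$, where the 0–1 vector $z$ marks the coordinates exceeding $3/4$. Extend $f_l$ multilinearly, with values in $[1/2,2]$ on the unit cube.

Start two registers $u,v$ at the initial configuration. Let $z_l$ be a comparator with input $(u_l-3/4)/4$, and update

$$v_l\leftarrow v_l+w\,(f_l(z)u_l-v_l),\qquad u_l\leftarrow u_l+w'(v_l-u_l).$$

Suppose that at time $k_{12m}$ the register $u$ holds configuration $m$ with relative error below $1/100$, and that $0\le v\le2.2$. Put $E_m=\sum_{k\ge k_{12m}}e^{-k/90}$. During this turn of the clock:

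- In sectors 0–5, $u$ moves by $O(E_m)$, so $z$ is accurate in sectors 1–5.
- In sector 3, $v$ comes within $O(E_m)$ of the result of applying the correct multipliers to $u$. It stays there through sector 5, since its updates are convex combinations.
- In sectors 6–11, $v$ moves by $O(E_m)$. Up to that error, $u$ remains between its old value and $v$, and equals $v$ after sector 9.

The bounds $0\le u\le1.1$ and $0\le v\le2.2$ persist. The true coordinates are at least $2^{-N-m-2}$, so the relative error grows by $O(2^{N+m}E_m)$. For large $C$ these increments sum to less than $1/100$, which completes the induction.

*Output.* Let $H$ be the coordinate of the halting state, and put $g_1=\kappa+(4-\kappa)z_H$ for a small rational $\kappa>0$. Until the halting configuration is copied into $u$, the comparator $z_H$ decreases. Thus $g_1\le2\kappa$ during that time if $C$ is large. This proves (i).

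If the copying occurs in turn $m$, that bound holds up to $k'=k_{12m+6}$. From $K=k_{12m+13}\le\Lambda^7k'$ onward, $z_H\ge1/2$. For $k'\le k\le K$, the product is at most $(2\kappa)^{k'/2}4^{\Lambda^7k'}$. Fixing $\kappa$ small enough, and then $C$, proves (ii). □

Let $\phi(s)=s/(1+s)$, applied to vectors componentwise.

**Lemma 2.2** *Let $g:\mathbf R^d\to\mathbf R^d$ be polynomial with rational coefficients, and let $B$ be bounded. There are a rational square matrix $W$, a positive multiple $r$ of 3 and a rational $\eta>0$ with the following properties. For $v\in B$, put $\iota(v)=\eta(v,1,0,\dots,0)$, $\psi^0=\iota(v)$ and $\psi^{J+1}=\phi(W\psi^J)$. Then:*

*(i) $\psi^r=\iota(g(v))$.*

*(ii) All entries of $\psi^J$ and $W\psi^J$ have modulus at most $1/4$ for $0\le J<r$.*

*(iii) The first $d$ entries of $\psi^J$ vanish for $0<J<r$.*

**Proof:** We have

$$\phi(-\phi(-s))=s,\qquad\phi\!\left(-\frac{\phi(s)+\phi(-s)}2\right)=s^2.$$

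So two layers of the form $\psi\mapsto\phi(W'\psi)$ can produce any rational linear forms in their input, together with the squares of those forms. Products are linear combinations of squares. Hence finitely many such double layers map $(v,1)$ to $(g(v),1)$.

Scale all values by $\eta$, removing the extra factor $\eta$ in each square in the next linear map. All intermediate values are then $O(\eta)$. Add identity double layers until the number of layers is a multiple of 3. Give each layer its own block of coordinates, and let $W$ map each block to the next cyclically. Since $\phi(0)=0$, only one block is active at a time. □

## 3 Balanced Families

The following theorem is the source of all our examples. It fails for a common step-length, under which the gap decreases at every iteration.

**Theorem 3.1** *There are a rational $\epsilon\in(0,1/2)$ and a finite set $\mathcal C$ of rational tracks such that every family can be made balanced by adding members of $\mathcal C$ with suitable weights.*

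**Proof:** Define the *defect* of a track to be the vector with entries

$$\Delta x_t\Delta y_s\ \ (t\ne1,\ s\ne0),\qquad x_ty_t-\mu\ \ (t\in\mathbf Z_{12},\ t\ne0),\qquad x_*y_*-\mu_*.$$

In the first group, $t$ and $s$ may equal $*$. A family with mean defect zero is balanced. Indeed, the omitted products are recovered from $\sum\alpha_t\Delta x_t=\sum\beta_t\Delta y_t=0$, and the omitted gap from Lemma 2.1. It therefore suffices to find rational tracks whose defects positively span the whole space.

First let $\epsilon=0$. A track is then specified by arbitrary positive numbers

$$a_j=x_{2j}=x_{2j+1},\qquad b_j=y_{2j+1}=y_{2j+2}\quad(j\in\mathbf Z_6),\qquad a_*=x_*.$$

Its increments are differences of the $a$'s, differences of the $b$'s, $a_*-(a_1+a_2)/2$, and

$$\Delta x_{2j}=U_j=\frac{1-a_jb_j}{b_{j-1}},\qquad\Delta y_{2j+1}=V_j=\frac{1-a_{j+1}b_j}{a_j},\qquad\Delta y_*=V_*=\frac{2(1-a_*b_1)}{a_1+a_2}.$$

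Call a linear form *centered* if its coefficients sum to zero. A linear functional of the defect has the form

$$\ell=\sum_jU_jC_j+\sum_jV_jR_j+V_*R_*+\sum_{i,j}c_{ij}a_ib_j+\sum_{i,j}d_{ij}(a_ib_j-\mu_i).$$

Here $i\in\mathbf Z_6\cup\{*\}$ and $\mu_i=\mu$ for $i\ne*$. The coefficients are as follows:

- Each $C_j$ is a centered form in the $b$'s plus a linear combination of the $V$'s.
- Each $R_j$, and $R_*$, is a centered form in the $a$'s, including $a_*$.
- The matrix $(c_{ij})$ has zero row and column sums.
- The matrix $(d_{ij})$ is supported on the positions $(j,j)$, $(j,j-1)$ and $(*,1)$, and $d_{0,-1}=0$.

Suppose $\ell\ge0$ on all tracks. We show that every coefficient vanishes.

Letting $b_{j-1}\to0$ gives $(1-a_jb_j)\,C_j|_{b_{j-1}=0}\ge0$. The first factor changes sign, so $C_j$ vanishes identically when $b_{j-1}=0$ and $b_j=1/a_j$. After this substitution, only $V_*$ has a pole on $a_1+a_2=0$, so its coefficient is zero. Each $V_s$ with $s\ne j-1$ contains a monomial $a_{s+1}b_s/a_s$ found in no other term, so its coefficient is zero too. The remaining functions are $1/a_{j-1}$, $1/a_j$ and the $b_s$ with $s\ne j-1,j$. They are independent. The coefficient of $b_{j-1}$ then vanishes by centering, and $C_j=0$.

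Next, letting $a_j\to0$ gives $(1-a_{j+1}b_j)\,R_j|_{a_j=0}\ge0$ for all $b_j>0$. By centering, $R_j=0$. Letting $a_1=a_2\to0$ shows in the same way that $R_*=\lambda(a_2-a_1)$ for some $\lambda$. Thus

$$\ell=2\lambda(1-a_*b_1)\frac{a_2-a_1}{a_2+a_1}+\sum(c_{ij}+d_{ij})a_ib_j-D,\qquad D=\sum d_{ij}\mu_i.$$

Letting all $b_j\to0$ and varying $a_2/a_1$ gives $D\le-2|\lambda|$.

We also have $c_{ij}+d_{ij}\ge0$ for all $i,j$. To see this, make $a_ib_j$ large and dominant, taking $a_*\to0$ if $i\ne*$, and $a_1=a_2$ if $i=*$. Since $(c_{ij})$ has zero row sums,

$$0\le\sum(c_{ij}+d_{ij})\mu_i=D\le-2|\lambda|.$$

Hence $\lambda=0$ and $c_{ij}=-d_{ij}$. So $(d_{ij})$ has zero row and column sums. Row $*$ gives $d_{*,1}=0$. Starting from $d_{0,-1}=0$ and going around the cycle gives $d_{ij}=0$ everywhere.

By separation, finitely many tracks with $\epsilon=0$ have positively spanning defects. This property survives small perturbations, so we may take these tracks rational and with $\prod_j(-V_j/b_j)\ne1$.

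For small rational $\epsilon>0$, set $y_{2j+1}=b_j$, $y_{2j+2}=b_j+\epsilon V_j$ and $\Delta y_*=V_*$. Equations (2.1) become a cyclic linear system for the $x_t$, which is nonsingular at $\epsilon=0$ by the product condition. Equation (2.2) then determines $\Delta x_*$. The resulting tracks are rational and depend continuously on $\epsilon$. For small $\epsilon$ they are positive and their defects still positively span. The required weights can be taken rational because all the data are rational. □

This $\epsilon$ is fixed from now on. The next tracks force the ratio tests to return the prescribed step-lengths.

**Lemma 3.1** *For every sufficiently small rational $\rho>0$ there is a family whose ratios are all at least $\rho$, and in which each of the ratios listed in Section 2.1 equals $\rho$ for some track.*

**Proof:** Any state with $xy=1$ may remain fixed under (2.1). Keeping $y$ fixed in an odd step, or $x$ fixed in an even step, produces such a state.

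Let $t$ be odd. Put $s=1+\tau/\epsilon$ and $s'=1+\epsilon\tau$. Starting at time $t$, both of the following paths satisfy (2.1):

$$(1,1)\to(s,\rho)\to\Big(s,\frac1s\Big)\to\Big(1,\frac{1+\epsilon(1-1/s)}s\Big)\to(1,1),$$

$$(1,1)\to(\rho,s')\to\Big((1-\epsilon)\rho+\frac{\epsilon}{s'},s'\Big)\to\Big(\frac1{s'},s'\Big)\to\Big(\frac{1+\epsilon(1-1/s')}{s'},1\Big)\to(1,1).$$

Complete them to tracks by staying at $(1,1)$. Apart from the one entry equal to $\rho$, all entries are bounded above and away from zero, uniformly in $\rho$. So all other ratios, including those of the plain exit, exceed $\rho$ when $\rho$ is small.

For even $t$, interchange $x$ and $y$ in these paths. For the exit ratios, use the constant track $(1,1)$ with $(x_*,y_*)=(\nu_\flat+\tau/\epsilon,\rho)$, and again with $(x_*,y_*)=(\rho,1+\epsilon(\nu_\flat-\rho))$. □

## 4 Arithmetic by Newton Steps

We now let tracks depend on variable quantities, which we call *signals*. For $j\in\mathbf Z_3$, *cell $j$* consists of the times $4j+1,\dots,4j+4$. Introduce local coordinates

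$$X_t=\epsilon^{\lfloor t/2\rfloor}x_{4j+t},\qquad Y_t=\epsilon^{-\lfloor t/2\rfloor}y_{4j+t}.$$

For both parities of $t$, (2.1) becomes

$$X_{t+1}=\frac\epsilon{Y_t}+\Big(1-\frac{\epsilon Y_{t+1}}{Y_t}\Big)X_t.\tag{4.1}$$

Periodicity reads $(X_{12},Y_{12})=(\epsilon^6X_0,\epsilon^{-6}Y_0)$. Equation (4.1) is invariant under $(X,Y)\mapsto(sX,Y/s)$, which is how the local coordinates of different cells are related.

A state with $XY=1$ is *at rest* and may stay fixed. A step with $\epsilon Y_{t+1}=Y_t$ is an *erasure*: it produces a rest state whatever $X_t$ may be. Any rest state can be joined to any rest state $(s,1/s)$ in two positive steps. If $X\ge s$, take $X=s$ twice. Otherwise take $Y=\epsilon/s$ and then $Y=1/s$.

### 4.1 Storing a signal

Fix rationals $1<\omega<\omega'<1+\epsilon^2/(1+\epsilon)^2$. For a small rational $\lambda>0$, put

$$M=\frac{\epsilon}{\lambda(\epsilon+(1-\epsilon\lambda)\omega)}.$$

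Suppose that $X_1=c-kY_1$ with scalar constants $c>0$ and $k$. Choose

$$Y_2=1/c,\qquad Y_3=\lambda Y_2,\qquad Y_4=(1+M)Y_3/\epsilon,\qquad Y_5=Y_4/\epsilon.\tag{4.2}$$

With $u=X_2/c$, equation (4.1) gives

$$X_2=X_1+\frac{\epsilon k}c,\quad X_3=c\big(\epsilon+(1-\epsilon\lambda)u\big),\quad X_4=Mc(1-\epsilon\lambda)(\omega-u),\quad X_5=\frac\epsilon{Y_4}.\tag{4.3}$$

These values are positive when $0<u<\omega$. Since $M\to\infty$ as $\lambda\to0$, we can fix $\lambda$ so that

$$X_4/(\epsilon X_3)\le-1\quad\text{when }u=\omega'.\tag{4.4}$$

If $Y_1$ is changed by $qs$, where $s$ is a signal, then $X_1$ changes by $ps$ with $p=-kq$. The values $X_2,X_3,X_4$ change by fixed multiples of $ps$, with multipliers independent of $c$ and $k$. The values $Y_2,\dots,Y_5$ and $X_5$ do not change.

A *write track* for cell $j$ is a track obeying (4.2) with

$$c=X_0+\epsilon/Y_0,\qquad k=\epsilon X_0/Y_0,$$

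which are the constants given by (4.1) at $t=0$. We normalize $q=Y_0$ and $p=-\epsilon X_0$. A write track can carry any sufficiently small signal without changing outside its cell.

A *standard* write track has $X_0=Y_0=1$ and is closed up after time 5 through rest states. For it, $u=X_1/(1+\epsilon)+\epsilon^2/(1+\epsilon)^2$. Its states at times 0–3 are therefore positive for all $u\in[1/2,\omega']$.

### 4.2 Applying $\phi$

A *gate pair* consists of two tracks, indexed by $\delta=\pm1/2$. They read a signal $s$ in cell $j$ and produce $\psi=\phi(s)$ in cell $j+1$.

Let $a>0$ be a small rational. Up to time 4, both tracks follow a standard write track, with $u$ chosen as the affine function of $s$ for which

$$X_4=a(1+2s)/Y_4.$$

Then $u=\omega-O(a)$ for $|s|\le1/4$, and the input coefficients $p_{\rm in},q_{\rm in}$ are $O(a)$. In place of the erasure, take

$$Y_5=\frac{Y_4}{\epsilon}(1-\delta+\delta\psi),\qquad X_5=\frac{\epsilon+a\delta(1+\psi)}{Y_4}.\tag{4.5}$$

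This satisfies (4.1) because $(1+2s)(1-\psi)=1+\psi$. Moreover $X_5=c'-k'Y_5$, where

$$c'=\frac{\epsilon+a(2\delta-1)}{Y_4},\qquad k'=-\frac{a\epsilon}{Y_4^2}.$$

Apply (4.2) in the next cell with these constants. There $u=1+O(a)<\omega$. Each track is at rest at time 9 and is closed up by time 11. For small $a$, all states are positive whenever $|s|,|\psi|\le1/4$.

The output coefficients $p_{\rm out},q_{\rm out}$ are odd in $\delta$, and

$$p_{\rm out}q_{\rm out}=a/(4\epsilon)>0.\tag{4.6}$$

Write tracks have $pq<0$. This difference in sign will let the terms quadratic in the signals cancel.

### 4.3 Restoring orthogonality

The *response* of a track to a signal with coefficients $p,q$ is the vector

$$\big((py_t,\ qx_t)_{t\in\mathbf Z_{12}},\ p\Delta y_*,\ q\Delta x_*\big),$$

evaluated with all signals set to zero. A gate pair has an input response and an output response, each summed over its two tracks.

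**Lemma 4.1** *Each response of a gate pair is a rational linear combination of responses of rational write tracks for the same cell. For cell 0, only plain exits are needed.*

**Proof:** We first disregard the two exit entries. Suppose that

$$\sum_{t=0}^{11}(a_tY_0X_t+b_tX_0Y_t)=0\tag{4.7}$$

on all rational write tracks. We claim that $a_t=b_t=0$ for $6\le t\le11$.

Fix $6\le t\le10$, and consider write tracks with an erasure from time $t+1$ to $t+2$. They are parametrized rationally by $Y_1$ and by $Y_6,\dots,Y_{12}$ with $Y_{t+1}$ omitted. Indeed, the erasure determines $X_{t+2}$, and (4.1) and (4.2) determine the rest around the cycle.

The parameters giving positive tracks form an open set. It is nonempty: after a standard cell, reach $(\epsilon^5,\epsilon^{-5})$ at time 7, wait until time $t+1$, erase, and wait again. So (4.7) holds as an identity of rational functions.

The parameter $Y_t$ affects only itself and

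$$X_t=c_t-k_tY_t,\qquad X_{t+1}=X_t+\epsilon k_tY_{t+1}+\frac{\epsilon(1-c_tY_{t+1})}{Y_t},$$

where $c_t=X_{t-1}+\epsilon/Y_{t-1}$ and $k_t=\epsilon X_{t-1}/Y_{t-1}$. The factor $1-c_tY_{t+1}$ is not identically zero, since $c_t$ depends on a parameter on which $Y_{t+1}$ does not. That parameter is $Y_{t-1}$ if $t\ge7$, and $Y_{12}$ if $t=6$.

The coefficients of $1/Y_t$ and $Y_t$ in (4.7) now give

$$a_{t+1}=0,\qquad b_tX_0=k_tY_0a_t.$$

Hence $a_7=\dots=a_{11}=0$ and $b_7=\dots=b_{10}=0$.

For $t=6$, the quantities $X_0,Y_0,Y_1,Y_{11}$ vary independently. With $w=X_0Y_0$, the ratio $k_6Y_0/X_0$ is a nonzero constant times $(w+\epsilon)^2/w$. It is not constant, so $a_6=b_6=0$. Times 0–5 depend only on $X_0,Y_0,Y_1$, so $b_{11}=0$ as well. This proves the claim.

It therefore suffices to match the entries at local times 0–5. By (4.2) and (4.3), these are fixed linear functions of

$$(qX_0,\ pY_0,\ qc,\ pY_1,\ p/c).$$

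For instance, $qX_1=qc+pY_1$ and $qX_2=qX_1-\epsilon p/c$. On a write track the five quantities are

$$\Big(w,\ -\epsilon w,\ w+\epsilon,\ -\epsilon X_0Y_1,\ -\frac{\epsilon w}{w+\epsilon}\Big).$$

They span the hyperplane $\epsilon\,qX_0+pY_0=0$.

The output response of a gate pair lies in this hyperplane. Its two tracks enter the output cell in the same state and have opposite coefficients, so the first two quantities sum to zero.

For the input response, both tracks agree with one write track through time 4. By (4.5), their mean state at time 5 is the erased state. So at times 0–5 the input response is a multiple of a write response.

It remains to treat the exit entries. In cell 0, with plain exits, they equal 0 and $q(\nu_\flat/y_4-x_\flat)$. Since $1/Y_4=X_5/\epsilon$ (in the mean, for a gate input), they are fixed linear functions of entries already matched.

In cells 1 and 2, take the difference of the responses of two copies of a write track with slightly different exits. By (2.2), it is supported on the exit entries and is a nonzero multiple of $(-py_\flat,\ qx_\flat)$. If all these pairs were parallel, we would have a relation (4.7) involving local time 11 (cell 1) or local times 7 and 8 (cell 2). The claim excludes this, so these differences span both exit entries.

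All the vectors involved are rational, so the coefficients can be taken rational. □

In the next theorem, bars denote the vectors of a family with all signals set to zero.

**Theorem 4.1** *Let $W$ be a rational square matrix and let $\eta>0$ be rational. There are a family, rational matrices $P_j,Q_j$ $(j\in\mathbf Z_3)$ and rational scalars $\gamma_1,\dots,\gamma_4$ with the following properties.*

*(i) If $\psi^{J+1}=\phi(W\psi^J)$, then the vectors*

$$x_t=\bar x_t+\gamma_iP_j\psi^J,\qquad y_t=\bar y_t+\begin{cases}Q_j\psi^J,&i=1,\\0,&i=2,3,4,\end{cases}\tag{4.8}$$

*where $t=4J+i$, $1\le i\le4$ and $j=J\bmod3$, satisfy (2.1) in every coordinate.*

*(ii) For all $j,j',t$,*

$$P_j^TQ_{j'}=0,\qquad P_j^T\bar y_t=P_j^T\Delta\bar y_*=0,\qquad Q_j^T\bar x_t=Q_j^T\Delta\bar x_*=0.$$

*(iii) One track, the trigger, is a standard write track for cell 0 with $u=(1+\psi_1^J/\eta)/2$. All other tracks stay in a fixed compact subset of $(0,\infty)^2$ while the entries of $\psi^J$ and $W\psi^J$ have modulus at most $1/4$.*

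*(iv) Every track that carries a signal in cell 0 has the plain exit.*

**Proof:** For every cell and every index $l$, take a gate pair with unit weights and input $(W\psi)_l$. All further tracks will be write tracks carrying linear forms in $\psi$. The rows of $P_j$ and $Q_j$ record the coefficients of $\psi$ at the first time of cell $j$. Sections 4.1 and 4.2 then give (i).

For $j\ne j'$, only gates contribute to $P_j^TQ_{j'}$. Their contributions cancel in pairs, since they are odd in $\delta$. By (4.6), their weighted contribution to $P_j^TQ_j$ is

$$S=\frac a{2\epsilon}I+2p_{\rm in}q_{\rm in}W^TW.$$

Because $p_{\rm in}q_{\rm in}=O(a^2)$, we can fix $a$ so that $S$ is positive definite.

Let $h>0$ be a small rational. By Lemma 4.1, write each gate response to a signal $s$ as a combination $\sum_mr_mf_m$ of write responses. Add the $m$th write track with weight $1/h$ and signal $-hr_ms$. Add the trigger with weight $h$. Also add a copy of it with weight 1 that carries $-h$ times its signal.

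All responses now cancel, which proves the last two groups of equations in (ii). In each cell, $S$ has changed by a symmetric matrix of size $O(h)$, so it remains positive definite for small $h$.

Finally, write this rational matrix as $\sum_ms_mv_mv_m^T$, with rational $s_m>0$ and rational vectors $v_m$. For each $m$, add two standard write tracks that have $u=1/2$ at zero signal. Give them the signals $\pm hv_m^T\psi$ and the weight $s_m/(2\epsilon h^2)$ each. Their responses cancel, and they contribute $-s_mv_mv_m^T$ to $P_j^TQ_j$. This completes (ii).

For small $h$, every added track other than the trigger carries a small signal, which gives (iii). Property (iv) holds by construction. □

## 5 Nontermination Results

Our first result shows that Algorithm 1 need not make any progress.

**Theorem 5.1** *For every rational $\sigma\in(0,1)$ there is $\tau_0<1$ with the following property. For every rational $\tau\in[\tau_0,1)$, there are a linear program with rational data and a rational strictly feasible pair from which the iterates of Algorithm 1 repeat every 12 steps. The duality gap is the same positive number at every iteration.*

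**Proof:** Take $\vartheta=1/2$. Let $\rho$ be small enough for Lemma 3.1 and smaller than every ratio of every track in $\mathcal C$. Balance the family of Lemma 3.1 by Theorem 3.1.

Let $L$ be the span of the vectors $\Delta x_t$. Choose a rational full-row-rank matrix $A$ with null space $L$, and put $b=Ax_0$ and $c=y_0$. By (2.3), every $\Delta y_t$ lies in $L^\perp$. Thus every pair $(x_t,y_t)$ is strictly feasible, and it has $\nu=\sigma\mu=1$.

By (2.1) and uniqueness, the direction of Algorithm 1 at this pair is $(\Delta x_t,\Delta y_t)$. The smallest primal ratio and the smallest dual ratio both equal $1-\tau$. This means that $\tau\hat\alpha=\alpha_t$ and $\tau\hat\beta=\beta_t$. The next iterate is therefore $(x_{t+1},y_{t+1})$. □

Say that a run *terminates* if some iterate has a gap at most $\vartheta$ times the initial gap. The following is our main result.

**Theorem 5.2** *For all rational $\sigma,\vartheta\in(0,1)$ there is $\tau_0<1$ with the following property. For every rational $\tau\in[\tau_0,1)$, there is a linear program with rational data such that:*

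*(i) It is undecidable whether Algorithm 1 terminates from a given rational strictly feasible pair.*

*(ii) No computable function of the starting pair bounds the number of iterations needed by the runs that do terminate.*

**Proof:** Take $g$ from Proposition 2.1. Apply Lemma 2.2 with $B=[0,2]\times B'$, and then apply Theorem 4.1. When $\psi^J=\iota(\theta,\xi)$ in cell 0, the trigger has $u=(1+\theta)/2$.

*The linear program.* By compactness, the following ratios have a common positive lower bound, independent of $\tau$:

- those of the tracks in $\mathcal C$;
- those of the tracks of Theorem 4.1 other than the trigger, over the signal range in part (iii) of that theorem;
- those of the trigger for $u\in[1/2,1]$;
- those of the trigger in its steps from time 0 to time 3, for $u\in[1/2,\omega']$;
- those of the trigger's plain exit for $u\in[1/2,\omega']$, whenever $x_\flat>0$.

Let $\rho<1/2$ be below this bound and small enough for Lemma 3.1. Add the family of that lemma, and then balance the signal-free tracks by Theorem 3.1. The new tracks carry no signals, so the conclusions of Theorem 4.1 remain valid.

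Let $L$ be spanned by the $\Delta\bar x_t$, by $\Delta\bar x_*$ and by the columns of the $P_j$. By (2.3) and Theorem 4.1(ii), $L^\perp$ contains the $\Delta\bar y_t$, the vector $\Delta\bar y_*$ and the columns of the $Q_j$. Choose a rational $A$ with null space $L$, and put $b=A\bar x_0$ and $c=\bar y_0$.

Every pair (4.8) satisfies the linear constraints and has $x_t^Ty_t=n\mu$. Start the algorithm at the pair (4.8) with $t=1$ and $\psi^0=\iota(\theta_0,\xi^0(N))$, where $0<\theta_0\le1$. As in Theorem 5.1, it follows (4.8) for as long as all ratios are at least $\rho$.

At $J=rk$, the trigger receives $\theta=\theta_0\pi_k$. At its other visits to cell 0 it has $u=1/2$. The run therefore continues with constant gap while $\theta_0\pi_k\le1$.

*Leaving the cycle.* For the trigger, $x_4/x_3=X_4/(\epsilon X_3)$. By (4.3) and (4.4), this equals $2\rho-1$ at some $u_*\in(\omega,\omega')$. Put $\theta_*=2u_*-1$, so that $1<\theta_*<3/2$.

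Consider the pair (4.8) at time 3 with signal $\iota(\theta_*,\xi)$, for any $\xi\in B'$. Its Newton direction is still given by the differences in (4.8), since the equations defining it do not require the next point to be positive. The trigger has $\Delta x=-2\tau x$, while all other coordinates admit the unit primal step. Thus $\alpha=1/2$ and $\beta=\epsilon$.

The new pair is $(\bar x_\flat+P_0v,\ \bar y_\flat)$ for some vector $v$. By Lemma 2.1 and Theorem 4.1(ii), it has $\nu=\nu_\flat$. Its Newton direction is

$$(\Delta\bar x_*-P_0v,\ \Delta\bar y_*).$$

Indeed, this pair lies in $L\times L^\perp$. It satisfies the Newton equations by (2.2), because $\Delta\bar y_*$ vanishes in every coordinate where $P_0$ has a nonzero row.

The ratio tests now give $(\alpha,\beta)=(1,\epsilon)$. The algorithm arrives at $(\bar x_*,\bar y_*)$, where the gap is $\vartheta n\mu/2$.

The iteration is a continuous map on strictly feasible pairs, and $B'$ is compact. Hence there is $\delta_0>0$ such that the same two steps bring the gap below $\vartheta n\mu$ whenever $|\theta-\theta_*|<\delta_0$ and $\xi\in B'$. We take this interval inside $(1,2\omega'-1)\subset(1,3/2)$.

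*The reduction.* Fix an integer $m>8/\delta_0$. It does not depend on $N$. Given $N$, form the $m$ rational starting pairs with $\theta_0\in\{1/m,2/m,\dots,1\}$.

If $\mathcal M$ does not halt on $N$, then $\theta_0\pi_k\le1$ for all $k$. All $m$ runs keep their initial gap forever.

If it halts, let $k$ be the first index with $\pi_k\ge2$. Then $k>K$ and $\pi_k<8$. So one of the $m$ values of $\theta_0$ satisfies $|\theta_0\pi_k-\theta_*|<\delta_0$. For this value, $\theta_0\pi_l\le1$ for all $l<k$. This is immediate for $l\le K$, and for $K<l<k$ it follows from $\theta_0\pi_l\le\theta_0\pi_k/2<3/4$. That run therefore reaches the two steps described above and terminates.

Thus $\mathcal M$ halts on $N$ if and only if at least one of the $m$ runs terminates. This proves (i).

The iterates from a rational pair are rational and can be computed exactly. A computable bound as in (ii) would therefore decide termination, contradicting (i). □

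Multiplying $c$ and $y$ by a positive constant does not change the step-lengths. Since all starting pairs in the proof have the same gap, the relative stopping test can be replaced by any fixed positive rational absolute tolerance, after rescaling the linear program.

## 6 Concluding Remarks

With a common step-length, the gap decreases at every iteration whatever the centrality of the iterate. Theorems 5.1 and 5.2 show how much is lost when the two ratio tests are separated. Each Newton direction is a descent direction for the gap, yet the unequal steps can cancel that descent exactly and indefinitely. In the parameter range of Theorem 5.2, no decidable condition on the data and the starting point is both necessary and sufficient for termination.

The results have the following limits.

- We have not estimated $\tau_0$, so we make no claim about a particular value such as $0.9995$.
- The dimension is chosen after $\sigma$. Rules that tie $\sigma$ to the dimension, as early implementations did, are not covered.
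- The starting pairs are not on the central path, and we have not shown that the nonterminating runs are stable under rounding.
- Theorem 5.2 concerns a fixed tolerance. It does not describe a terminating run after that tolerance has been met.

Whether cycling can occur for every $\tau\in(0,1)$, or from a central starting pair, is left open here.
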